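\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Stability Proof for the Homogeneous Proportional-Integral-Derivative Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Luna, Chairez and Polyakov states that a linear PID controller which stabilizes a double integrator with a constant disturbance remains stabilizing when it is converted into a homogeneous PID (hPID) controller of small degree $\mu$. This paper gives a short, self-contained proof. The state is rescaled by an explicit decreasing function of time, and the rescaled state is shown never to leave a fixed ellipsoid. No homogeneous Lyapunov function and no stability theorem for homogeneous systems is needed. Any homogeneous norm is allowed, provided that $|\mu|L\le\delta$, where $L$ measures the logarithmic size of the norm on the unit square and $\delta>0$ is an explicit constant depending only on the gains. For small $\mu$, this condition follows from the limit on which the original proof relies. An example shows that it cannot be replaced by a bound on $|\mu|$ independent of the norm. Under the same condition, the argument also gives finite-time stability for $\mu<0$ and nearly fixed-time stability for $\mu>0$.
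\end{abstract}

\section{Introduction}

Proportional-Integral-Derivative (PID) controllers are easy to implement and to tune, but a linear loop converges only exponentially. Homogeneous feedback can do better: a negative degree gives convergence in finite time, and a positive degree gives entry into any neighborhood of the set-point in a time independent of the initial state \cite{BB,Polyakov}. It is therefore useful to know that the gains of a working linear controller can be reused in a homogeneous one.

Such an upgrade of a PID controller was developed in \cite{WPZ}. The homogeneous PID (hPID) law considered below was studied for the canonical homogeneous norm in \cite{ZPZ}. Luna, Chairez and Polyakov \cite[Theorem 1]{LCP} stated that any homogeneous norm may be used if the degree $\mu$ is close to zero. Their proof uses a Lyapunov function defined implicitly by a nonlinear equation. It requires a monotonicity condition on the dilation, a formula for the gradient of the implicit function, and spectral bounds for the resulting quotient.

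The other standard route to results of this type is due to Bhat and Bernstein \cite{BB}. They observe that a Lyapunov ellipsoid of the linear loop remains strictly invariant for small $\mu$. They then apply a general theorem that deduces global asymptotic stability of a homogeneous system from a strictly positively invariant compact set. Finite-time convergence comes from a further theorem, based on converse Lyapunov results of the type in \cite{Rosier}. A related argument, based on the contraction of dilated sets, is given in \cite{Levant}.

The present proof keeps the ellipsoid of \cite{BB,LCP} and removes the theory that follows it. The ellipsoid is made to shrink according to a formula chosen in advance, and one application of the chain rule shows that no solution can cross its boundary. The change of variables is a known one: time-dependent dilations are used to design prescribed-time feedback in \cite{CUB}, and errors are normalized by shrinking bounds in prescribed performance control \cite{BR}. Here the rescaling serves only to analyze an autonomous loop.

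One point in the statement of \cite{LCP} has to be made precise. The dilation depends on $\mu$, so the norm also changes with $\mu$, and the statement does not say how. The proof in \cite{LCP} uses uniform convergence of the hPID vector field to the linear one on an ellipsoid. Theorem~\ref{th:main} below covers every family of norms for which that convergence holds. With no restriction on the family, the statement is false.

The contributions are the following.
\begin{itemize}
\item An elementary proof of global asymptotic stability is given for every homogeneous norm and every degree with $|\mu|L\le\delta$. The constant $L$ of the norm is defined in \eqref{eq:L}, and $\delta$ depends only on the stabilizing linear gains.
\item Under this condition, the same computation gives explicit finite-time and nearly fixed-time estimates.
\item The condition is shown to follow, for small $\mu$, from the limit used in \cite{LCP}. An example shows that it cannot be omitted.
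\end{itemize}

Section II fixes the notation. Section III recalls the controller and contains the whole stability proof. Section IV discusses the choice of the norm and is not used in that proof.

\section{Preliminaries on homogeneity}

The Euclidean norm is denoted by $|\cdot|$, the maximum norm by $|\cdot|_\infty$, and the spectral norm of a matrix by $\|\cdot\|$. Throughout, $|\mu|<1/2$.

\subsection{Dilations}

In $\R^2$ we use the dilation $\dn(s)=\diag(e^{(1-\mu)s},e^{s})$, $s\in\R$. Each $\xi\neq0$ can be written as
\begin{equation}\label{eq:polar}
\xi=\dn(s)w,\quad |w|_\infty=1,\quad e^s=\max\{|\xi_1|^{\frac1{1-\mu}},|\xi_2|\}.
\end{equation}
In $\R^3$ we use the weights $(r_1,r_2,r_3)=(1-\mu,1,1+\mu)$ and the matrices
\[
G=\diag(r_1,r_2,r_3),\qquad
D_\lambda=\diag(\lambda^{r_1},\lambda^{r_2},\lambda^{r_3}),
\]
where $\lambda>0$.

\subsection{Homogeneous norms}

A \emph{$\dn$-homogeneous norm} is a continuous positive definite function $\|\cdot\|_\dn$ on $\R^2$ such that $\|\pm\dn(s)\xi\|_\dn=e^s\|\xi\|_\dn$ for all $s$ and $\xi$. Neither smoothness nor convexity is assumed. By compactness, every such norm has a finite constant
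\begin{equation}\label{eq:L}
L=1+\max_{|w|_\infty=1}\big|\ln\|w\|_\dn\big|.
\end{equation}

\subsection{Stability notions}

A system $\dot x=g(x)$ with continuous $g$ is \emph{globally asymptotically stable} if all its solutions exist for $t\ge0$, tend to zero, and satisfy $|x(t)|\le\alpha(|x(0)|)$ with a common $\alpha\in\mathcal K_\infty$. Such a system is \emph{finite-time stable} if every solution vanishes from some time on. It is \emph{nearly fixed-time stable} if each neighborhood of zero contains all solutions from some time on, that time being independent of the solution. Uniqueness of solutions is not assumed.

\section{Homogeneous PID control}

\subsection{The hPID loop}

Consider the error equation $\ddot\epsilon=u+p$ with a constant disturbance $p$. With $\xi=(\epsilon,\dot\epsilon)^\top$, the hPID law of \cite{LCP} is
\[
u=K_{\rm p}\|\xi\|_\dn^{2\mu}\epsilon+K_{\rm d}\|\xi\|_\dn^{\mu}\dot\epsilon
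+K_{\rm i}\int\|\xi\|_\dn^{3\mu}\epsilon\,d\tau .
\]
Let $x_1=\epsilon$, $x_2=\dot\epsilon$, and let $x_3$ be the sum of $p$ and the integral term. The closed loop is
\begin{equation}\label{eq:loop}
\dot x=g_\mu(x):=\begin{pmatrix}
x_2\\
K_{\rm p}\|\xi\|_\dn^{2\mu}x_1+K_{\rm d}\|\xi\|_\dn^{\mu}x_2+x_3\\
K_{\rm i}\|\xi\|_\dn^{3\mu}x_1
\end{pmatrix}.
\end{equation}
The terms containing $\|\xi\|_\dn$ are set to zero at $\xi=0$. In the notation \eqref{eq:polar} they are $O(e^{(1+\mu)s})$ or $O(e^{(1+2\mu)s})$, so $g_\mu$ is continuous.

When $x$ is replaced by $D_\lambda x$, the three components of $g_\mu$ are multiplied by $\lambda$, $\lambda^{1+\mu}$ and $\lambda^{1+2\mu}$. That is,
\begin{equation}\label{eq:hom}
g_\mu(D_\lambda x)=\lambda^\mu D_\lambda\, g_\mu(x).
\end{equation}
The case $\mu=0$ is the linear PID loop
\[
\dot x=Ax,\qquad
A=\begin{pmatrix}0&1&0\\K_{\rm p}&K_{\rm d}&1\\K_{\rm i}&0&0\end{pmatrix}.
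\]

\subsection{Stability of the hPID loop}

\begin{theorem}\label{th:main}\itshape
Let the linear PID loop be globally asymptotically stable, that is, let $A$ be Hurwitz. There is $\delta>0$, depending only on the gains, such that \eqref{eq:loop} is globally asymptotically stable for every $\mu$ and every $\dn$-homogeneous norm with $|\mu|L\le\delta$.

In particular, if a norm with constant $L_\mu$ is chosen for each $\mu$, and $L_\mu$ is bounded or merely $\mu L_\mu\to0$ as $\mu\to0$, then \eqref{eq:loop} is globally asymptotically stable for all $\mu$ close to zero.
\end{theorem}

\textbf{Proof.} Choose $c>0$ such that $A+cI$ is Hurwitz. Lyapunov's matrix equation gives $P=P^\top\succeq I$ and $m>0$ such that
\[
y^\top P(A+cI)y\le-m\quad\text{on}\quad S=\{y:y^\top Py=1\}.
\]
Put $K=|K_{\rm d}|+2|K_{\rm p}|+3|K_{\rm i}|$ and
\[
\delta=\min\Big\{\frac16,\ \frac{m}{2\|P\|(6K+c)}\Big\}.
\]

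\emph{Step 1: an inequality on $S$.} Let $y\in S$, so that $|y|\le1$. Put $\xi=(y_1,y_2)^\top$ and $\sigma=|\xi|_\infty$. If $\sigma>0$, then $\sigma^2\le e^s\le1$ in \eqref{eq:polar}, and hence
\[
\big|\ln\|\xi\|_\dn\big|\le|s|+L\le2L\ln(e/\sigma).
\]
For $j=1,2,3$ we have $\theta:=2j|\mu|L\le1$, so Bernoulli's inequality gives
\[
\big|\|\xi\|_\dn^{j\mu}-1\big|\le(e/\sigma)^\theta-1\le\theta e/\sigma\le6j|\mu|L/\sigma .
\]
Since $|y_1|,|y_2|\le\sigma$, it follows that $|g_\mu(y)-Ay|\le6K|\mu|L$. This also holds if $\sigma=0$. As $\|G-I\|=|\mu|$, we obtain for all $y\in S$ and $\kappa\in[0,c]$
\begin{equation}\label{eq:inward}
y^\top P\big(g_\mu(y)+\kappa Gy\big)\le-m+\|P\|(6K+c)|\mu|L<0 .
\end{equation}

\emph{Step 2: rescaling.} Let $x$ be a solution of \eqref{eq:loop}. Let $\lambda$ be a positive $C^1$ function on $[0,\infty)$ with
\begin{equation}\label{eq:slow}
\kappa(t):=-\dot\lambda(t)/\lambda(t)^{1+\mu}\in[0,c].
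\end{equation}
By \eqref{eq:hom}, the function $y=D_\lambda^{-1}x$ satisfies
\[
\dot y=\lambda^\mu\big(g_\mu(y)+\kappa Gy\big).
\]
By \eqref{eq:inward}, $y^\top Py$ has a negative derivative whenever it equals $1$. So if it starts below $1$, it never reaches $1$. It does start below $1$ if
\[
\lambda(0)>\ell_0:=\max_i\,(C|x_i(0)|)^{1/r_i},\qquad C=\sqrt{3\|P\|},
\]
because then $|y_i(0)|<1/C$ for each $i$. In that case $|y|\le1$, that is,
\begin{equation}\label{eq:barrier}
|x_i(t)|\le\lambda(t)^{r_i},\qquad i=1,2,3,
\end{equation}
for as long as the solution exists.

Now take any $\lambda_0>\ell_0$ and
\[
\lambda(t)=\frac{\lambda_0}{1+c\lambda_0^\mu t}.
\]
Then $\kappa=c(\lambda/\lambda_0)^{1-\mu}\in[0,c]$, so \eqref{eq:barrier} holds. Hence the solution is bounded, extends to all $t\ge0$, and tends to zero. Letting $\lambda_0\downarrow\ell_0$ gives $|x_i(t)|\le\ell_0^{r_i}$, which is the stability bound with $\alpha(\varrho)=\sum_{i,k}(C\varrho)^{r_i/r_k}$. \hfill$\blacksquare$

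\medskip
A different choice of $\lambda$ gives the convergence rates.

\begin{corollary}\itshape
Let $c>0$ be any number such that $A+cI$ is Hurwitz, and let $\delta$ and $\ell_0$ be as in the proof above. If $0<|\mu|L\le\delta$, then every solution with $x(0)\ne0$ satisfies
\[
|x_i(t)|\le\ell(t)^{r_i},\qquad
\ell(t)=\big(\max\{\ell_0^{-\mu}+c\mu t,\,0\}\big)^{-1/\mu}.
\]
Consequently:
\begin{itemize}
\item for $\mu<0$ the loop is finite-time stable, and $x(t)=0$ for $t\ge\ell_0^{|\mu|}/(c|\mu|)$;
\item for $\mu>0$ it is nearly fixed-time stable, and $|x_i(t)|\le(c\mu t)^{-r_i/\mu}$ for all $t>0$ and all initial states.
\end{itemize}
\end{corollary}

\textbf{Proof.} The function $\ell\ge0$ is $C^1$ and solves $\dot\ell=-c\ell^{1+\mu}$ with $\ell(0)=\ell_0$. So for each $\eta>0$ the function $\lambda=\ell+\eta$ satisfies \eqref{eq:slow} and $\lambda(0)>\ell_0$. Apply \eqref{eq:barrier} and let $\eta\downarrow0$. Solutions starting at zero stay there by Theorem~\ref{th:main}. \hfill$\blacksquare$

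\section{Choice of the homogeneous norm}

\subsection{Norms covered by the theorem}

The usual norms have $L$ bounded independently of $\mu$.
\begin{itemize}
\item Let $\|\xi\|_\dn=\gamma_1|\xi_1|^{1/(1-\mu)}+\gamma_2|\xi_2|$ with fixed $\gamma_1,\gamma_2>0$, as in the experiments of \cite{LCP}. On $|w|_\infty=1$ its values lie between $\min\{\gamma_1,\gamma_2\}$ and $\gamma_1+\gamma_2$.
\item Suppose that the unit sphere $\{\|\xi\|_\dn=1\}$ lies in a fixed annulus $1/R\le|\xi|_\infty\le R$. Both weights of $\dn$ exceed $1/2$, so $L\le1+2\ln R$. This includes the canonical homogeneous norm induced by any fixed norm.
\end{itemize}

More generally, the proof in \cite{LCP} rests on the limit
\begin{equation}\label{eq:limit}
\sup_{z^\top Pz=1}|g_\mu(z)-Az|\to0\quad\text{as }\mu\to0,
\end{equation}
with a fixed $P\succ0$. Theorem~\ref{th:main} applies whenever this limit holds.

\begin{proposition}\itshape
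Let $A$ be Hurwitz, and let a $\dn$-homogeneous norm be chosen for each $\mu$. If \eqref{eq:limit} holds, then $\mu L_\mu\to0$.
\end{proposition}

\textbf{Proof.} The projection of the ellipsoid to the $(z_1,z_2)$-plane is a neighborhood of zero. Fix $s<0$ such that it contains $\xi=\dn(s)w$ for all $|w|_\infty=1$ and all $\mu$. Then $|\xi|_\infty\ge e^{2s}$. Put $\rho=\|\xi\|_\dn^\mu$. All limits below are uniform in $w$.

Since $K_{\rm i}=\det A\neq0$, the third component in \eqref{eq:limit} gives $(\rho^3-1)\xi_1\to0$. As $|\rho-1|\le|\rho^2-1|\le|\rho^3-1|$, also $(\rho-1)\xi_1\to0$ and $(\rho^2-1)\xi_1\to0$. Since $K_{\rm d}=\operatorname{tr}A\ne0$, the second component now gives $(\rho-1)\xi_2\to0$. Hence $\rho\to1$, and $\mu\ln\|w\|_\dn=\ln\rho-\mu s\to0$. \hfill$\blacksquare$

\subsection{No bound on the degree works for all norms}

\begin{proposition}\itshape
There are gains for which $A$ is Hurwitz and the following holds. For every $\mu$ with $0<|\mu|<1/2$, there is a $\dn$-homogeneous norm for which \eqref{eq:loop} has a nonzero periodic solution.
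\end{proposition}

\textbf{Proof.} We first construct a periodic solution with time-varying gains, and then define the norm along it. Let $\rho(t)=1+h\cos2t$ and consider
\begin{equation}\label{eq:per}
\frac{d}{dt}\big(\ddot\epsilon+a\rho\dot\epsilon+b\rho^2\epsilon\big)+\rho^3\epsilon=0 .
\end{equation}
Let $X^k$ be the Banach space of $C^k$ functions with $f(t+\pi)=-f(t)$. Let $W\subset X^3$ consist of those orthogonal to $\cos t$ and $\sin t$ on $[0,2\pi]$.

For $\epsilon=\cos t+v$ with $v\in W$, the left side of \eqref{eq:per} is a smooth $X^0$-valued function of $(v,a,b,h)$ that vanishes at $(0,1,1,0)$. Its derivative there with respect to $(v,a,b)$ is
\[
(\hat v,\hat a,\hat b)\mapsto
(\partial_t+1)(\partial_t^2+1)\hat v-\hat a\cos t-\hat b\sin t .
\]
By the Fredholm alternative, this is an isomorphism from $W\times\R^2$ onto $X^0$. The implicit function theorem gives a smooth branch $(v,a,b)(h)$ of solutions.

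The partial derivative of the left side of \eqref{eq:per} with respect to $h$, at the same point, is
\[
\frac{d}{dt}\big((2\cos t-\sin t)\cos2t\big)+3\cos t\cos2t .
\]
Its first harmonic is $2\cos t-\sin t$. Therefore $a'(0)=2$ and $b'(0)=-1$, so $ab=1+h+O(h^2)$. For small $h>0$ the polynomial $z^3+az^2+bz+1$ is thus Hurwitz. It is the characteristic polynomial of $A$ for $(K_{\rm p},K_{\rm d},K_{\rm i})=(-b,-a,-1)$.

As $h\to0$, the curve $\xi(t)=(\epsilon,\dot\epsilon)^\top$ tends in $C^1$ to $(\cos t,-\sin t)^\top$. Fix $h\in(0,1)$ so small that it winds once around zero and
\[
\xi_2\dot\xi_1-(1-\mu)\xi_1\dot\xi_2>0\quad\text{for all }t\text{ and all }|\mu|<1/2 .
\]
This is possible because the expression is at least $1/2$ for $h=0$. The curve is then transversal to the orbits of $\dn$, and so it meets each orbit in $\R^2\setminus\{0\}$ exactly once per period. Hence
\[
\|\dn(s)\xi(t)\|_\dn:=e^s\rho(t)^{1/\mu},\qquad\|0\|_\dn:=0,
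\]
defines a continuous, positive definite, homogeneous function. It is even, because $\xi(t+\pi)=-\xi(t)$ and $\rho(t+\pi)=\rho(t)$.

For this norm $\|\xi(t)\|_\dn^\mu=\rho(t)$. By \eqref{eq:per}, the function $x=(\epsilon,\ \dot\epsilon,\ \ddot\epsilon+a\rho\dot\epsilon+b\rho^2\epsilon)^\top$ is a nonzero periodic solution of \eqref{eq:loop}. \hfill$\blacksquare$

\section{Conclusion}

A stabilizing linear PID controller for the double integrator with a constant disturbance gives a stabilizing hPID controller whenever $|\mu|L\le\delta$. The proof consists of one inequality on a Lyapunov ellipsoid of the linear loop and one explicit rescaling of the state. The same rescaling yields finite-time and nearly fixed-time estimates. Every homogeneous norm is allowed under this condition, but no positive bound on the degree works for all norms and all stabilizing gains. The constant $\delta$ has not been optimized.

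\end{document}
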